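\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newcommand{\Aeff}{A_{\mathrm{eff}}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ran}{\operatorname{ran}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Representing the effective conductance with a single hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Khoo, Lu and Ying showed that the effective conductance of a medium with contrast $\kappa$ on a grid
of $n^d$ points can be approximated to accuracy $\epsilon$ by a neural-network (NN) with $O(n^d)$
nodes per layer and $O(\kappa n^2/\epsilon)$ layers. We prove that one hidden layer is enough, with
$n^d(\log n)^{O(\sqrt\kappa\log(1/\epsilon))}$ nodes. The network is a single convolutional ReLU
layer followed by sum-pooling, and its error is uniform over all coefficient fields. With $L$ hidden
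layers, the logarithm can be replaced by its $L$-fold iterate. For one hidden layer and $d\ge2$, the
exponent $\sqrt\kappa\log(1/\epsilon)$ is optimal up to a constant factor, both for the path norm
and, at bounded fan-in, for the number of nodes.
\end{abstract}

\section{Introduction}
When the coefficient of a partial differential equation (PDE) is uncertain, a quantity derived from
the PDE has to be evaluated on many coefficient fields. It is then attractive to fit a surrogate to a
limited number of solves. The surrogate has as many inputs as the grid has points, so general
approximation theorems give no useful bound on its size.

Khoo, Lu and Ying \cite{KLY} proposed neural-networks for this purpose, with the effective
conductance as their main example. By unrolling steepest descent, they proved that $O(n^d)$ nodes per
layer and $O(\kappa n^2/\epsilon)$ layers give accuracy $\epsilon$ for every field of contrast at most
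$\kappa$. They compared this with the exponential size that universal approximation gives for a
shallow network, and suggested that preconditioning should bring the depth down to $O(1)$. The network
they trained in two dimensions, however, has a single convolutional layer and is not covered by their
theorem.

Later results for rough coefficients also emulate iterative solvers. Kutyniok et al.\ \cite{KPRS}
invert matrices by a Neumann series, which Kr\"opfl, Maier and Peterseim \cite{KMP} apply to numerical
homogenization. Hei\ss, G\"uhring and Eigel \cite{HGE} emulate multigrid cycles, and D\"orich, Maier
and Ullmer \cite{DMU} treat Richardson and conjugate-gradient-type iterations for sparse systems.
Closest to our problem, Nguyen and Schneider \cite{NS} turn the Moulinec--Suquet iteration for the
elastic cell problem into a Fourier neural operator that is accurate for all microstructures of
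bounded contrast. Its depth does not depend on the grid. In all of these constructions the depth
grows with the accuracy and the contrast.

We show that the depth can be fixed, independently of $n$, $\kappa$ and $\epsilon$, while the width
stays almost linear in $n^d$. With $k$ of order $\sqrt\kappa\log(1/\epsilon)$, our results are the
following.
\begin{itemize}
\item The single-layer architecture trained in \cite{KLY} reaches accuracy $\epsilon$ on every
coefficient field with $(C\log n)^{4k}$ channels.
\item With $L$ hidden layers, the first needs $O(n^d(\log^{(L)}n)^{4k})$ nodes and the others
$O(n^d)$, for fixed $\kappa$ and $\epsilon$. Here $\log^{(L)}$ is the iterated logarithm.
\item For one hidden layer and $d\ge2$, a factor $(\log n)^{\Omega(k)}$ is unavoidable in the path
norm and, at bounded fan-in, in the number of nodes.
\end{itemize}
These results differ from expression rates that use regularity of the coefficient \cite{MS}, and from
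Barron regularity of the solution operator combined with truncation of its input \cite{CGHL}. Here all
$n^d$ inputs vary independently over the same interval. They also differ from \cite{CLL}, where a
shallow network represents one solution as a function of the spatial variable.

Section \ref{sec:problem} describes the problem and the networks. Section \ref{sec:theory} states the
theorems and explains the ideas behind them. Section \ref{sec:training} draws a consequence for
training, and Section \ref{sec:conclusion} concludes. Complete proofs of the theorems are in the
supplementary material.

\section{The parametric PDE problem and the networks}\label{sec:problem}

\subsection{Effective conductance of an inhomogeneous medium}
Let $n\ge3$, $\Lambda=\mathbb{Z}_n^d$ and $N=n^d$. Fix $0<\lambda_0<\lambda_1$ and put
\[
\mc A=[\lambda_0,\lambda_1]^\Lambda,\qquad \kappa=\lambda_1/\lambda_0 .
\]
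Vector fields $g:\Lambda\to\mathbb{R}^d$ carry the inner product
$\langle f,g\rangle=N^{-1}\sum_if(i)\cdot g(i)$. We write $\|\cdot\|$ for the associated norm and
operator norm. The difference gradient $D$ and the action of $a\in\mc A$ on vector fields are
\[
(D_lu)(i)=u(i+e_l)-u(i),\qquad (ag)_l(i)=\tfrac12(a_i+a_{i+e_l})\,g_l(i).
\]
For a fixed unit vector $\xi\in\mathbb{R}^d$, regarded as a constant field, the effective conductance
is
\begin{equation}\label{eq:Aeff}
\Aeff(a)=\min_{u\in\mathbb{R}^\Lambda}\langle\xi+Du,\,a(\xi+Du)\rangle .
\end{equation}
This is the discrete functional of \cite{KLY}, with the mesh size absorbed into $u$. It is homogeneous
of degree one, so we choose units in which $\lambda_1=1$. An error $\epsilon$ below corresponds to the
error $\epsilon\lambda_1$ in \cite{KLY}.

\subsection{Architecture}
A ReLU network with one hidden layer of $M$ nodes has the form
\begin{equation}\label{eq:shallow}
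h_\theta(a)=\beta_0+\sum_{m=1}^M\beta_m(w_m\cdot a+b_m)_+ .
\end{equation}
Its \emph{fan-in} is the largest number of nonzero entries of any $w_m$. Its \emph{path norm}
\cite{NTS,EMW} is
\[
\mc P(\theta)=|\beta_0|+\sum_m|\beta_m|\,(\|w_m\|_1+|b_m|).
\]
The network trained in \cite{KLY} consists of a periodic convolution with $\alpha$ channels, a ReLU,
sum-pooling and a linear output:
\begin{equation}\label{eq:conv}
h_\theta(a)=\beta_0+\sum_{c=1}^\alpha\beta_c\sum_{i\in\Lambda}
\Bigl(\sum_{z\in\Lambda}w_{c,z}\,a_{i+z}+b_c\Bigr)_+ .
\end{equation}
The filters may extend over the whole grid, in agreement with the parameter counts
$\alpha(n^2+2)+1$ reported there. We regard \eqref{eq:conv} as a special case of \eqref{eq:shallow}
with $M=\alpha N$.

\section{Theoretical justification of shallow neural-network representation}\label{sec:theory}

Fix $\epsilon\in(0,1)$. Call a network \emph{$\epsilon$-accurate} if
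$|h_\theta(a)-\Aeff(a)|\le\epsilon$ for all $a\in\mc A$, and set
\[
k=\bigl\lceil\sqrt\kappa\,\log(8/\epsilon)\bigr\rceil .
\]

\begin{theorem}\label{thm:one}
There is an $\epsilon$-accurate network of the form \eqref{eq:conv} with fan-in at most $k+1$ and
\[
\alpha\le(C\log n)^{4k},\qquad \mc P(\theta)\le(C\log n)^k ,
\]
where $C$ depends only on $d$.
\end{theorem}

Since $\Aeff\ge\lambda_0$, replacing $\epsilon$ by $\epsilon/\kappa$ gives relative error $\epsilon$.
The total number of nodes is $n^{d+o(1)}$ as long as $k=o(\log n/\log\log n)$, compared with
$O(\kappa n^{d+2}/\epsilon)$ in \cite[Theorem 1]{KLY}.

Each additional layer takes one more logarithm of the overhead. Put $\log^{(1)}n=\log n$ and
$\log^{(j+1)}n=\max\{1,\log\log^{(j)}n\}$.

\begin{theorem}\label{thm:L}
For every $L\ge1$ there is an $\epsilon$-accurate feedforward ReLU network with $L$ hidden layers.
The first has at most $Cn^d(\log^{(L)}n)^{4k}$ nodes and each of the others has at most $Cn^d$ nodes,
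where $C$ depends only on $d,\kappa,\epsilon,L$.
\end{theorem}

The exponent in Theorem \ref{thm:one} has the right order in both $\kappa$ and $\epsilon$.

\begin{theorem}\label{thm:lower}
There are an absolute constant $c>0$ and numbers $\epsilon_0(d)>0$ with the following property. Let
$d\ge2$, $\kappa\ge2$, $\epsilon\le\epsilon_0(d)$ and
$k_*=\lceil c\sqrt\kappa\log(1/\epsilon)\rceil$. For $n\ge n_0$, every $\epsilon$-accurate network
\eqref{eq:shallow} satisfies
\begin{enumerate}
\item[(a)] $\mc P(\theta)\ge c'(\log n)^{k_*}$, whatever its width and fan-in;
\item[(b)] $M\ge c'q^{-k_*-1}\,n^d(\log n)^{k_*}$ if its fan-in is at most $q$, whatever its weights.
\end{enumerate}
Here $c'>0$ and $n_0$ depend only on $d,\kappa,\epsilon$. Part (b) holds for every activation
function.
\end{theorem}

In this range of parameters and for large $n$, the least path norm is therefore
$(\log n)^{\Theta(\sqrt\kappa\log(1/\epsilon))}$. For each fixed fan-in $q\ge k+1$, the least number
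of channels is given by the same expression.

We now outline the proofs. Let $\Pi$ be the orthogonal projection onto the gradient fields $\ran D$.
The starting point is the classical expansion of the effective conductance in correlation functions
(see \cite{Milton}), accelerated by Chebyshev polynomials:
\begin{equation}\label{eq:Phi}
\Aeff(a)\approx\Phi(a;\Pi),\qquad \Phi(a;S):=\sum_{j=0}^kc_j\langle\xi,a(Sa)^j\xi\rangle .
\end{equation}
Written out, this polynomial can have of order $N^{k+1}$ monomials. However, the kernel of $\Pi$ has
total mass only $O(\log n)$. By random sampling, as in the argument of Maurey and Barron
\cite{Barron}, it can be replaced by a kernel with polylogarithmically many entries. We sample the
operator and control the error in operator norm, so one sample serves for every $a$. To keep the
exponent linear in $k$, we combine samples of several accuracies in the manner of Smolyak and of
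multi-index Monte Carlo \cite{HNT}. What remains is a short list of spatial averages of products of
$a$, and each of them is approximated by a few channels of \eqref{eq:conv}.

For Theorem \ref{thm:L} we split $\Pi$ by range of interaction, as in fast multipole methods
\cite{GR}. Each layer handles one range and passes a coarse-grained description of the medium to the
next. Only the first layer works on the full grid, and it sees very few length scales.

For Theorem \ref{thm:lower} we use sequential laminates \cite{Milton}, whose conductance is a rational
function of the lamination directions. Approximating this function requires degree $k_*$. We place
each lamination at a random one of order $\log n$ length scales. A node can detect a direction only
if it probes the correct scale, so each unit of degree costs a factor $\log n$. Random signs at the
finest scale prevent nodes of large fan-in from probing all scales at once. Converting polynomial
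degree into a lower bound by hiding the relevant variables is an idea from circuit and communication
complexity \cite{KP,Sherstov}.

We remark that shallowness is paid for in the dependence on $\epsilon$ and $\kappa$. When $n$ is fixed
and $\epsilon$ is very small, the deep networks cited in the introduction are smaller than ours.

\section{Consequence for training the single-layer network}\label{sec:training}

The method of \cite{KLY} fits \eqref{eq:conv} by least squares to sampled pairs $(a,\Aeff(a))$. The
path norm bound shows that polylogarithmically many PDE solves suffice, for any law of the coefficient
field.

\begin{corollary}
Let $\alpha$ be the number of channels in Theorem \ref{thm:one} and let $B=(C\log n)^k\ge1$ be its
path norm bound. Draw $s$ independent samples from any probability measure $\mu$ on $\mc A$. Let
$\hat h$ minimize the empirical squared error among networks \eqref{eq:conv} with $\alpha$ channels
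and $\mc P(\theta)\le B$. Then, with $C'=C'(d)$,
\[
\E\int|\hat h-\Aeff|^2\,\mathrm{d}\mu\le\epsilon^2+C'B^2\sqrt{\frac{\log n}{s}} .
\]
\end{corollary}
\begin{proof}
This is the standard path norm argument \cite{NTS,EMW}. The class lies in $B$ times the absolutely
convex hull of the functions $(w\cdot a+b)_+$ with $\|w\|_1+|b|\le1$. By the contraction inequality
and Massart's lemma, its Rademacher complexity is $O(B\sqrt{\log N/s})$. Its members are bounded by
$B$, so the squared loss is $2(B+1)$-Lipschitz on it. Symmetrization bounds the expected excess risk
by $O(B^2\sqrt{\log N/s})$. By Theorem \ref{thm:one}, the best risk in the class is at most
$\epsilon^2$.
\end{proof}

The corollary concerns the global minimizer. It does not assert that a gradient method finds it.

\section{Conclusion}\label{sec:conclusion}

At fixed accuracy and contrast, the $O(n^2)$ layers of \cite{KLY} can be replaced by one layer at a
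polylogarithmic cost in width, or by $L$ layers at an iterated-logarithmic cost. For one layer, the
exponent of the logarithm has optimal order in the two senses of Theorem \ref{thm:lower}. We do not
know whether the lower bound on the number of nodes persists when fan-in and weights are both
unrestricted. We also leave open whether some absolute number of layers allows exactly $O(n^d)$ nodes.

\newpage
\appendix
\section*{Supplementary material: Proofs of representability and of the lower bounds}

\section{Preliminary estimates}
In this section and the next, $C$ depends only on $d$.

\begin{lemma}\label{lem:poly}
There are $c_0,\dots,c_k$ with $\sum_j|c_j|\le14^k$ such that the function in \eqref{eq:Phi} satisfies
$|\Phi(a;\Pi)-\Aeff(a)|\le\epsilon/4$ on $\mc A$.
\end{lemma}
\begin{proof}
With $T_k$ the Chebyshev polynomial, let
\[
p(x)=\sum_jc_jx^j=T_k\Bigl(\frac{\kappa+1-2\kappa x}{\kappa-1}\Bigr)\Big/
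T_k\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr).
\]
Then $c_0=1$, and on $[1/\kappa,1]$ we have
$|p|\le2\bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\bigr)^k\le2e^{-2k/\sqrt\kappa}\le\epsilon/4$. The
roots $x_i$ of $p$ lie in $[1/\kappa,1]$, so $\sum|c_j|=p(-1)=\prod(1+1/x_i)$. This is at most $3^k$
if $\kappa\le2$, and at most $T_k(7)\le14^k$ if $\kappa\ge2$.

Let $f=\Pi a\xi$ and let $G$ be the restriction of $\Pi a\Pi$ to $\ran D$. Its spectrum lies in
$[1/\kappa,1]$. Minimizing in \eqref{eq:Aeff} gives
$\Aeff=\langle\xi,a\xi\rangle-\langle f,G^{-1}f\rangle$, so $0\le\langle f,G^{-1}f\rangle\le1$. For
$j\ge1$ we have $\langle\xi,a(\Pi a)^j\xi\rangle=\langle f,G^{j-1}f\rangle$. Hence
$\Phi(a;\Pi)-\Aeff=\langle f,G^{-1}p(G)f\rangle$, which is at most $\epsilon/4$ in absolute value.
\end{proof}

A convolution operator is a map $(Sg)(i)=\sum_zS(z)g(i+z)$ with $d\times d$ matrices $S(z)$. Write
$|S(z)|$ for the sum of the absolute values of the entries, and $|S|_1=\sum_z|S(z)|$. Then
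$\|S\|\le|S|_1\le d^2\sqrt N\|S\|$. Let $|z|$ be the Euclidean distance from $z$ to $0$ on the torus.
Let $H=D^\top D$, acting componentwise on vector fields, and put $\Gamma_t=De^{-tH}D^\top$.

\begin{lemma}\label{lem:kernel}
For $t>0$ and $s\ge0$,
\begin{gather*}
|\Gamma_t|_1\le C\min\{1,1/t\},\qquad \sum_z|z|\,|\Gamma_t(z)|\le Ct^{-1/2},\\
\int_s^\infty\Gamma_t\,\mathrm{d}t=\Pi e^{-sH},\qquad \|\Pi e^{-sH}\|\le e^{-16s/n^2}.
\end{gather*}
Moreover $|\Pi|_1\le C\log n$.
\end{lemma}
\begin{proof}
Let $\tau^z$ be the shift by $z$. Let $X,X'$ be random vectors whose $2d$ coordinates are independent
Poisson variables of mean $t$. Since $H=\sum_l(2-\tau^{e_l}-\tau^{-e_l})$, we have
$e^{-tH}=\E\,\tau^{X-X'}$. The identity $\E\,\varphi(X_l+1)=\E[X_l\varphi(X_l)]/t$ gives
\[
D_le^{-tH}D_m^\top=\E\bigl[(X_l/t-1)(X'_m/t-1)\,\tau^{X-X'}\bigr].
\]
The two scalar factors are independent. Each has first absolute moment at most $2$ and second moment
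$1/t$, and $\E|X-X'|^2=2dt$. The first two bounds follow by Cauchy--Schwarz.

The next two statements follow from $\Pi=DH^\dagger D^\top$, because the smallest nonzero eigenvalue
of $H$ is $4\sin^2(\pi/n)\ge16/n^2$. Finally, split $\Pi=\int_0^\infty\Gamma_t\,\mathrm{d}t$ at
$t=dn^3$. The first part contributes at most $C\log n$ to $|\Pi|_1$, and the second at most
$d^2n^{d/2}e^{-16dn}\le d^2$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $0<\eta\le1$.
\begin{enumerate}
\item[(i)] There is a convolution operator $S$ with $\|S-\Pi\|\le\eta$ and $|S|_1\le|\Pi|_1$ whose
kernel has at most $C\eta^{-2}(\log n)^3$ nonzero entries.
\item[(ii)] Let $B$ be a matrix with at most $p$ rows and at most $p$ columns, whose absolute row and
column sums are at most $b$, where $b\ge1$. There is a matrix $S$, supported in the support of $B$,
with $\|S-B\|\le\eta$, absolute row sums at most $b$, and at most $C(b/\eta)^2\log(2p)$ nonzero
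entries in each row.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Draw $m$ kernel entries of $\Pi$ independently, with probabilities proportional to their absolute
values. Give each the weight $|\Pi|_1/m$ and its original sign, and let $S$ be the sum. Then
$\E S=\Pi$. The Fourier symbol of $S$ has $d^2N$ entries, and each is an average of $m$ independent
variables bounded by $|\Pi|_1$. By Hoeffding's inequality, the probability that some entry deviates
from its mean by more than $\eta/d$ is at most $4d^2N\exp(-m\eta^2/(4d^2|\Pi|_1^2))$. This is less
than one for some $m\le C\eta^{-2}(\log n)^3$.

(ii) We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. It states that if $Y_s$ are
independent centered $p_1\times p_2$ matrices with $\|Y_s\|\le b_0$, and both $\sum\E Y_sY_s^\top$ and
$\sum\E Y_s^\top Y_s$ have norm at most $v$, then
\[
\mathbb{P}\Bigl(\Bigl\|\sum Y_s\Bigr\|\ge\eta\Bigr)\le(p_1+p_2)
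\exp\Bigl(-\frac{\eta^2}{2v+2b_0\eta/3}\Bigr).
\]
For each row $x$ with absolute sum $b_x>0$, draw $m$ columns $y$ independently with probabilities
$|B_{xy}|/b_x$. Let $S$ be the sum of the matrices $(b_x/m)\operatorname{sgn}(B_{xy})e_xe_y^\top$.
Then $\E S=B$. Before centering, the two sums of second moments are diagonal, with entries $b_x^2/m$
and $\sum_xb_x|B_{xy}|/m$. Centering decreases them. So we may take $v=b^2/m$ and $b_0=2b/m$, and the
claim follows.
\end{proof}

\begin{lemma}\label{lem:product}
For $p\ge1$ and $0<\delta\le1$, the product $x_1\cdots x_p$ is approximated within $\delta$ on
$[-1,1]^p$ by a ReLU network with one hidden layer, at most $C^p/\delta$ nodes, and path norm at most
$C^p$.
\end{lemma}
\begin{proof}
By polarization,
\[
x_1\cdots x_p=\frac{p^p}{p!}\,2^{-p}\sum_{s\in\{\pm1\}^p}s_1\cdots s_p\Bigl(\frac{s\cdot x}{p}\Bigr)^p,
\qquad \frac{p^p}{p!}\le e^p .
\]
The piecewise linear interpolant of $t^p$ on $m$ equal subintervals of $[-1,1]$ has error at most
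$2p/m$. It equals $(-1)^p+\sum_{r=0}^{m-1}\beta_r(t-t_r)_+$ with $|t_r|\le1$ and $\sum|\beta_r|\le3p$.
Substitute it with $m=\lceil2pe^p/\delta\rceil$.
\end{proof}

\section{Proof of Theorem \ref{thm:one}}
Write $\ell=\log n$. For $r\ge0$ let $S_r$ be given by Lemma \ref{lem:sparse}(i) with
$\eta=4^{-r-1}$. Put $U_0=S_0$ and $U_r=S_r-S_{r-1}$. Then
\[
\Pi=\sum_{r\ge0}U_r,\qquad \|U_r\|\le2\cdot4^{-r},\qquad |U_r|_1\le C\ell,
\]
and the kernel of $U_r$ has at most $C16^r\ell^3$ nonzero entries. Expand
\[
\Phi(a;\Pi)=\sum_{j=0}^kc_j\sum_{r_1,\dots,r_j\ge0}
\langle\xi,aU_{r_1}a\cdots U_{r_j}a\xi\rangle
\]
and discard the terms with $|r|:=r_1+\dots+r_j>8k$. Since $a$ has operator norm at most $1$, the
error is at most
\[
\sum_j|c_j|\,2^j\,2^{-8k}\sum_{r_1,\dots,r_j\ge0}2^{-|r|}\le(56/256)^k\le e^{-k}\le\epsilon/8 .
\]

For each $j$, at most $\binom{8k+j}{j}\le2^{9k}$ multi-indices remain. For each of them there are at
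most $(C\ell^3)^j16^{8k}$ ways to choose one nonzero kernel entry from each factor. Expanding also the
edge averages $(a_i+a_{i+e_l})/2$, we see that the remaining sum is a linear combination of at most
$(C\ell)^{3k}$ functions
\begin{equation}\label{eq:corr}
\frac1N\sum_{i\in\Lambda}a_{i+z_0}a_{i+z_1}\cdots a_{i+z_j},\qquad j\le k .
\end{equation}
A term with multi-index $r$ contributes coefficients of total absolute value at most
$|c_j|\prod_s|U_{r_s}|_1$. So the absolute values of all the coefficients sum to at most
$B:=(C\ell)^k$.

Replace the product in \eqref{eq:corr} by the network of Lemma \ref{lem:product} with
$\delta=\epsilon/(4B)$, using the same network for every $i$. This adds an error of at most
$\epsilon/4$, so the result is $\epsilon$-accurate by Lemma \ref{lem:poly}. Each node of the product
network becomes one channel of \eqref{eq:conv}, with filter supported in $\{z_0,\dots,z_j\}$. Since
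$1/\epsilon\le e^k$, the number of channels is at most
$(C\ell)^{3k}C^{k+1}\cdot4B/\epsilon\le(C'\ell)^{4k}$. The factor $1/N$ in \eqref{eq:corr} cancels the
$N$ translates, so the path norm is at most $C^{k+1}B\le(C'\ell)^k$. \qed

\section{Proof of Theorem \ref{thm:L}}
Here $C$ may depend on $d,\kappa,\epsilon,L$, while $C_d$ depends only on $d$. For bounded $n$, use
Theorem \ref{thm:one} and append identity layers. We may therefore assume that $n$ is large.

\paragraph{Step 1: coarse grids.}
Let $R_L$ be the largest power of two not exceeding $n$. For $j=L-1,\dots,1$, let $R_j$ be the least
power of two with
\begin{equation}\label{eq:R}
R_j\ge(\log R_{j+1})^{4k},
\end{equation}
and let $R_0=1$. For large $n$ we have $4\le R_1<\dots<R_L$ and $\log R_1\le C\log^{(L)}n$.

Partition $\{0,\dots,n-1\}$ into intervals starting at the multiples of $R_j$ in $[0,n-R_j]$. Call
products of $d$ such intervals \emph{$j$-boxes}. Their sides lie in $[R_j,2R_j)$ and the partitions
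are nested. The $0$-boxes are single sites, and the only $L$-box is $\Lambda$. Let $E_j$ be the
orthogonal projection onto vector fields that are constant on each $j$-box. The normalized fields
$\mathbf 1_Qe_l$, with $Q$ a $j$-box, form an orthonormal basis of its range, which we call the
\emph{$j$-basis}. The Poincar\'e inequality on boxes gives
$\|g-E_jg\|^2\le C_dR_j^2\langle g,Hg\rangle$, and hence
\begin{equation}\label{eq:poincare}
\|(I-E_j)e^{-tH}\|\le C_dR_j/\sqrt t .
\end{equation}

\paragraph{Step 2: splitting the projection.}
Let $\delta\in(0,1)$ be a constant, independent of $n$, that is fixed at the end of this step. Put
$t_0=0$ and, for $1\le j\le L$,
\[
t_j=(R_j/\delta)^2,\qquad
\Pi_j=\int_{t_{j-1}}^{t_j}\Gamma_t\,\mathrm{d}t=\Pi\,(e^{-t_{j-1}H}-e^{-t_jH}).
\]
Lemma \ref{lem:kernel} gives $\|\Pi_j\|\le1$, $|\Pi_j|_1\le C\log R_j$ and
$\|\Pi-\sum_j\Pi_j\|\le e^{-4/\delta^2}\le\delta$. By \eqref{eq:poincare}, or trivially if $j=1$,
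\[
\|\Pi_j-E_{j-1}\Pi_jE_{j-1}\|\le C_d\delta .
\]
Let $\Pi_j'$ be $\Pi_j$ with its kernel set to zero for $|z|>R_j/\delta^2$. Since
$\sum_z|z||\Pi_j(z)|\le C_dR_j/\delta$, we have $\|\Pi_j-\Pi_j'\|\le C_d\delta$.

In the $(j-1)$-basis, the matrix of $E_{j-1}\Pi_j'E_{j-1}$ has absolute row and column sums at most
$2^{d/2}|\Pi_j|_1$. Split it into blocks indexed by pairs of $j$-boxes. Each block has at most
$d(2R_j)^d$ rows and columns, and each block row and block column contains at most $C$ nonzero blocks.
Apply Lemma \ref{lem:sparse}(ii) to every block with $\eta=\delta/C$. We obtain an operator
$S_j=E_{j-1}S_jE_{j-1}$ with the following properties:
\begin{itemize}
\item $\|S_j-\Pi_j\|\le C_d\delta$, and $S_j$ couples only sites at distance at most $CR_j$;
\item in the $(j-1)$-basis, each row of $S_j$ has at most $C(\log R_j)^3$ nonzero entries and absolute
sum at most $C\log R_j$.
\end{itemize}
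The map $S\mapsto\Phi(a;S)$ is Lipschitz on $\{\|S\|\le2\}$, uniformly in $a$ and $n$. So we can fix
$\delta=\delta(d,\kappa,\epsilon,L)$ such that $\|S_j\|\le2$ and
\begin{equation}\label{eq:half}
|\Phi(a;S_1+\dots+S_L)-\Aeff(a)|\le\epsilon/2\qquad\text{on }\mc A .
\end{equation}

\paragraph{Step 3: one layer for each range.}
A \emph{$j$-word} is an operator $W=aS_{j_1}a\cdots S_{j_r}a$ with $0\le r\le k$ and all
$1\le j_s\le j$. There are at most $C$ of them. Let $[W]_j$ be the matrix of $E_jWE_j$ in the
$j$-basis. Its norm is at most $2^k$. Since $W$ couples only sites at distance at most $CR_j$, this
matrix vanishes outside a pattern that is independent of $a$ and has at most $C$ positions in each row
and column.

We claim the following for $0\le j\le L$ and every $\eta\in(0,1)$. There is a network with $j$ hidden
layers and an affine output map that approximates within $\eta$ all entries in the pattern of $[W]_j$,
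for all $j$-words $W$. Its $s$-th hidden layer has at most
\begin{equation}\label{eq:count}
C_\eta\,NR_{s-1}^{-d}(\log R_s)^{4k}
\end{equation}
nodes, where $C_\eta$ depends on $\eta,d,\kappa,\epsilon,L$.

The only $0$-word is $a$, whose entries are linear in the input, so the claim holds for $j=0$. For
$j\ge1$, write a $j$-word as $W=W_0S_jW_1\cdots S_jW_r$ with $(j-1)$-words $W_s$ and $0\le r\le k$.
Since $S_j=E_{j-1}S_jE_{j-1}$ and $E_j=E_jE_{j-1}$,
\[
E_jWE_j=E_jBE_j,\qquad B=[W_0]_{j-1}\,S_j\,[W_1]_{j-1}\cdots S_j\,[W_r]_{j-1}.
\]
Replace each $[W_s]_{j-1}$ by the output of the network for $j-1$, with accuracy $\eta'\le1$. The
patterns have at most $C$ positions per row and column, so $B$ changes by at most $C\eta'$ in operator
norm.

Each row of the new product contains at most $C(\log R_j)^{3k}$ monomials in these outputs. Their
degrees are at most $k+1$, their variables are bounded by $2^k+1$, and their coefficients have absolute
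sum at most $C(\log R_j)^k$. In one new hidden layer, approximate every monomial within
$\eta'(\log R_j)^{-k}$ by Lemma \ref{lem:product}, after rescaling. There are at most
$dNR_{j-1}^{-d}$ rows, so the number of new nodes obeys \eqref{eq:count}.

The resulting error matrix has absolute row sums at most $C\eta'$. Two elements $\phi,\phi'$ of the
$j$-basis, written in the $(j-1)$-basis, satisfy $\|\phi\|_1\|\phi'\|_\infty\le C_d$, because boxes of
the same level have comparable volumes. Hence each entry of $[W]_j$ is obtained within $C\eta'$ as an
affine function of the new layer. Taking $\eta'=\eta/C$ proves the claim.

Finally, $\Phi(a;S_1+\dots+S_L)$ is a linear combination, with coefficients independent of $n$, of the
numbers $\langle\xi,W\xi\rangle=\xi^\top[W]_L\,\xi$ over $L$-words $W$. By \eqref{eq:half}, a small
constant $\eta$ gives an $\epsilon$-accurate network. For $s=1$ the count \eqref{eq:count} is at most
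$CN(\log^{(L)}n)^{4k}$. For $s\ge2$ it is at most $CN$ by \eqref{eq:R}. \qed

\section{Proof of Theorem \ref{thm:lower}}
After permuting coordinates we may assume $\xi_1^2\ge1/d$. Identify $\mathbb{Z}_n$ with
$\{0,\dots,n-1\}$. A \emph{square} is a set of sites specified by a square in the coordinates
$(i_1,i_2)$, the other coordinates being free. Dyadic squares that cross the edge of the grid are
truncated.

\subsection{A family of random laminates}
Put $\bar a=(1+1/\kappa)/2$ and $\varrho=(1-1/\kappa)/2$. Let $f$ be the $4$-periodic sequence
$1,1,-1,-1,\dots$ In the pattern $a_i=\bar a\pm\varrho f(i_1)$, the edges in direction $e_1$ have
conductances $1,\bar a,1/\kappa,\bar a$ in cyclic order. Their harmonic mean is
\[
\gamma=\frac{\bar a}{1+2\omega},\qquad \omega=\frac{(\kappa-1)^2}{16\kappa}.
\]

Fix integers $K\ge1$ and $R=2^\rho\ge4$. Let $J=\lfloor\log_2n/(4K+2)\rfloor$, with $n$ so large that
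$J\ge\rho$. For each $\sigma\in\{1,2\}^K$ we define a random medium $a^0$. All random choices are
independent.
\begin{itemize}
\item \emph{Scales.} For $1\le\nu\le K$, choose $s_\nu$ uniformly from
$\{(2\nu-1)J,\dots,2\nu J-1\}$. Put $p_\nu=2^{s_\nu}$ and $p_0=1$. Then $Rp_{\nu-1}$ divides $p_\nu$,
and $Rp_K\le\sqrt n$. Dyadic squares of side $Rp_\nu$ are called \emph{$\nu$-squares}, and $0$-squares
are called \emph{cells}.
\item \emph{Marks.} For $1\le\nu\le K$ let $m_\nu=2K-\nu+1$. In each $\nu$-square choose a uniform
residue modulo $m_\nu$. A site $i$ of that square is \emph{$\nu$-marked} if
$\lfloor i_{\sigma_\nu}/p_\nu\rfloor$ has this residue. Marks are constant on cells. A cell is
\emph{marked} if it is $\nu$-marked for some $\nu$.
\item \emph{Signs.} Give each cell $Q$ a uniform sign $\zeta_Q$. On a marked cell put
$a^0_i=\bar a+\varrho\,\zeta_Qf(i_1)$. On an unmarked cell put $a^0_i=\bar a$.
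\end{itemize}

Let $v_\nu=1-1/m_\nu$ and $\gamma_0=\bar a$. Define $\gamma_\nu$ by the series and parallel rules
\[
\frac1{\gamma_\nu}=\frac{v_\nu}{\gamma_{\nu-1}}+\frac{1-v_\nu}{\gamma}\quad(\sigma_\nu=1),\qquad
\gamma_\nu=v_\nu\gamma_{\nu-1}+(1-v_\nu)\gamma\quad(\sigma_\nu=2).
\]
The numbers $y_\nu=\gamma/(\gamma_\nu-\gamma)$ satisfy
$v_\nu y_\nu=y_{\nu-1}+(1-v_\nu)\mathbf 1_{\{\sigma_\nu=1\}}$ and $y_0=1/(2\omega)$. Since
$v_1\cdots v_\nu=1-\nu/(2K)$, summation gives $y_K=1/\omega+x(\sigma)$, where $x(\sigma)$ is the
fraction of indices with $\sigma_\nu=1$. Thus
\begin{equation}\label{eq:F}
F(\sigma):=(1-\xi_1^2)\bar a+\xi_1^2\gamma_K
=(1-\xi_1^2)\bar a+\xi_1^2\Bigl(\gamma+\frac{\gamma\omega}{1+\omega x(\sigma)}\Bigr).
\end{equation}

\begin{lemma}\label{lem:value}
For every realization of $a^0$, and every $a\in\mc A$ that differs from $a^0$ on at most $\eta N$
sites,
\[
|\Aeff(a)-F(\sigma)|\le C\,(R^{-1}+n^{-1/2}+\eta)^{1/2},\qquad C=C(d,\kappa,K).
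\]
\end{lemma}
\begin{proof}
We construct a gradient $g$ and a flux $j$ that satisfy $j=ag$ at most sites. Call a pair $(g,j)$ of
vector fields a \emph{correction} if $g\in\ran D$, $D^\top j=0$ and $\sum_ij(i)=0$.

\emph{One lamination.} Let $Q$ be an untruncated square of side $Rp$, and let $r\in\{1,2\}$. Let
$Z=(g,j)$ depend only on $i_r\in\mathbb{Z}$, with period $mp$ and mean zero, and suppose that
$g\parallel e_r$ and $j\perp e_r$. Then there is a correction supported in $Q$, bounded by
$C_d\sup|Z|$, that equals $Z$ on all but a fraction $12m/R$ of $Q$.

To see this, choose functions $u$ and $\psi_l$ ($l\ne r$) of $i_r$, bounded by $mp\sup|Z|$, with
$D_ru=g_r$ and $D_r^\top\psi_l=j_l$. Let
$\chi(i)=\min\{1,(\operatorname{dist}_\infty(i,Q^c)-1)_+/(mp)\}$ and set
\[
\tilde g=D(\chi u),\qquad \tilde j_l=D_r^\top(\chi\psi_l)\quad(l\ne r),\qquad
\tilde j_r=-\sum_{l\ne r}D_l^\top(\chi\psi_l).
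\]
Differences commute, so this is a correction. It obeys the bound because the differences of $\chi$ are
at most $1/(mp)$. It equals $Z$ at distance at least $mp+2$ from $Q^c$.

\emph{The states.} Put
\[
Z(c,t)=\bigl((t,\xi_2,\dots,\xi_d),\,(ct,\bar a\xi_2,\dots,\bar a\xi_d)\bigr).
\]
Let $t_K=\xi_1$. Going down in $\nu$, define $t_{\nu-1}$ and $t'_\nu$ by
$\gamma_{\nu-1}t_{\nu-1}=\gamma t'_\nu=\gamma_\nu t_\nu$ if $\sigma_\nu=1$, and by
$t_{\nu-1}=t'_\nu=t_\nu$ if $\sigma_\nu=2$. Write $Z_\nu=Z(\gamma_\nu,t_\nu)$ and
$Z'_\nu=Z(\gamma,t'_\nu)$. These states are bounded by $C$, and
\[
Z_\nu=v_\nu Z_{\nu-1}+(1-v_\nu)Z'_\nu .
\]
The three states in this identity differ only in $g_1$ if $\sigma_\nu=1$, and only in $j_1$ if
$\sigma_\nu=2$. So the lamination step applies to their differences, with $r=\sigma_\nu$.

\emph{The fields.} Start from the constant pair $Z_K$, and work inside the untruncated $K$-squares.
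For $\nu=K,\dots,1$, consider each $\nu$-square that has no mark of level greater than $\nu$. Add the
correction for the profile equal to $Z'_\nu-Z_\nu$ on its $\nu$-marked sites and to $Z_{\nu-1}-Z_\nu$
on its other sites. Outside the boundary layers of these squares, an unmarked cell now carries $Z_0$,
for which $j=\bar ag$. A cell whose highest mark is $\nu$ carries $Z'_\nu$.

In a cell of the latter kind, let $c(i_1)$ be the $4$-periodic sequence of conductances in direction
$e_1$. The pair
\[
g=\bigl(\gamma t'_\nu/c(i_1),\xi_2,\dots,\xi_d\bigr),\qquad
j=\bigl(\gamma t'_\nu,a^0_i\xi_2,\dots,a^0_i\xi_d\bigr)
\]
has mean $Z'_\nu$ and satisfies $j=a^0g$ in the interior of the cell. Add the correction for its
difference from $Z'_\nu$, with $r=1$, $p=1$ and $m=4$.

At most $K+1$ corrections are nonzero at any site, so the final pair $(g,j)$ is bounded by $C$. The
identity $j=ag$ can fail only in truncated $K$-squares, in boundary layers of squares and cells, and
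at or next to sites where $a\ne a^0$. Hence $\|ag-j\|^2\le C(n^{-1/2}+R^{-1}+\eta)$.

Let $g_*\in\xi+\ran D$ be the minimizing field in \eqref{eq:Aeff}. Then $ag_*\perp\ran D$ and
$\|g_*\|^2\le\kappa$. Since $g-g_*\in\ran D$, we have $\langle ag,g_*\rangle=\Aeff(a)$. Since
$D^\top j=0$ and corrections have mean zero, $\langle j,g_*\rangle=\langle j,\xi\rangle=F(\sigma)$.
Therefore $|\Aeff(a)-F(\sigma)|\le\sqrt\kappa\,\|ag-j\|$.
\end{proof}

For a set $X$ of sites, let $N_X(s)$ be the number of dyadic squares of side $2^s$ that meet $X$. We
say that $X$ \emph{sees level $\nu$} if $N_X(s_\nu)>N_X(s_\nu+\rho)$.

\begin{lemma}\label{lem:see}
Let $|X|\le q$. The events that $X$ sees level $\nu$, for $1\le\nu\le K$, are independent, and each
has probability at most $\rho q/J$. Given the scales, the joint law of the marks on $X$ depends on
$\sigma$ only through those $\sigma_\nu$ for which $X$ sees level $\nu$.
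\end{lemma}
\begin{proof}
The function $N_X$ is nonincreasing and drops at most $q$ times. So at most $\rho q$ values of $s_\nu$
make $X$ see level $\nu$, and this event depends only on $s_\nu$.

Suppose that $X$ does not see level $\nu$. Then the sites of $X$ in any one $\nu$-square lie in a
single dyadic square of side $p_\nu$. They share one $\nu$-mark, which is present with probability
$1/m_\nu$, independently for different $\nu$-squares. This law does not involve $\sigma_\nu$. Given
the scales, marks of different levels are independent, and the claim follows.
\end{proof}

\subsection{Polynomial degree and choice of parameters}
For $\varphi:\{1,2\}^K\to\mathbb{C}$ and $I\subset\{1,\dots,K\}$, define the Walsh coefficient
\[
\hat\varphi(I)=2^{-K}\sum_\sigma\varphi(\sigma)\prod_{\nu\in I}(-1)^{\sigma_\nu}.
\]
The \emph{degree} of $\varphi$ is the largest $|I|$ with $\hat\varphi(I)\ne0$.

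\begin{lemma}\label{lem:degree}
The constants $c$ and $\epsilon_0(d)$ in Theorem \ref{thm:lower} can be chosen so that, for some
$K=K(d,\kappa,\epsilon)$, every real $\varphi$ of degree less than $k_*$ satisfies
$\max_\sigma|\varphi(\sigma)-F(\sigma)|\ge3\epsilon$.
\end{lemma}
\begin{proof}
We use a classical formula of Chebyshev \cite[Chapter II]{Achieser}. For $b>1$, the distance in
$C[-1,1]$ from $1/(b-y)$ to the polynomials of degree at most $m$ is
$(b-\sqrt{b^2-1})^m/(b^2-1)$. Take $y=1-2x$ and $b=1+2/\omega$. The distance in $C[0,1]$ from
$\gamma\omega/(1+\omega x)$ to the polynomials of degree less than $k_*$ is then
\begin{equation}\label{eq:cheb}
\frac{\bar a\,\omega^2}{2(1+\omega)(1+2\omega)}
\Bigl(\frac{\sqrt{1+\omega}-1}{\sqrt{1+\omega}+1}\Bigr)^{k_*-1}.
\end{equation}
For $\kappa\ge2$ we have $\omega\ge\kappa/64\ge1/32$. So \eqref{eq:cheb} is at least
$c_0\exp(-C_0(k_*-1)/\sqrt\kappa)$, with absolute constants $c_0,C_0>0$. Choose $c=1/(2C_0)$ and
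$\epsilon_0=(c_0/(4d))^2$. Then \eqref{eq:cheb} is at least $c_0\sqrt\epsilon\ge4d\epsilon$.

Polynomials of fixed degree that are bounded on finer and finer uniform grids have bounded
coefficients. By compactness, the corresponding distance on $\{0,1/K,\dots,1\}$ is at least
$3d\epsilon$ once $K$ is large. Finally, averaging $\varphi$ over all permutations of the coordinates
produces a polynomial in $x(\sigma)$ of degree less than $k_*$ \cite{MP}. This does not increase the
distance to the symmetric function $F$. The claim follows from \eqref{eq:F} and $\xi_1^2\ge1/d$.
\end{proof}

Fix this $K$. Then fix $R$, $\eta\in(0,1/2)$ and $n_0$ so that, for $n\ge n_0$, we have $J\ge\rho$ and
the bound in Lemma \ref{lem:value} is at most $\epsilon$. These numbers, and the constants $C$ below,
depend only on $d,\kappa,\epsilon$. In particular $J\ge(\log n)/C$.

\subsection{Proof of part (a)}
Modify $a^0$ by switching each cell between the marked and unmarked patterns, independently with
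probability $\eta$. Call the result $a$. Let $\E_\sigma$ denote expectation over all random choices,
and put $\bar h(\sigma)=\E_\sigma h_\theta(a)$. The expected fraction of modified sites is $\eta$, so
Lemma \ref{lem:value} and Jensen's inequality give $|\bar h-F|\le2\epsilon$. Applying Lemma
\ref{lem:degree} to the part of $\bar h$ of degree less than $k_*$, we obtain
\begin{equation}\label{eq:high}
\sum_{|I|\ge k_*}|\hat{\bar h}(I)|\ge\epsilon .
\end{equation}

Fix $I$ with $|I|\ge k_*$, and consider first a plane wave with arbitrary frequency
$w\in\mathbb{R}^\Lambda$. Let $\mu_Q=1$ if the cell $Q$ is marked before switching, and $\mu_Q=-1$
otherwise. Put $c_Q=\cos\bigl(\varrho\sum_{i\in Q}w_if(i_1)\bigr)$. Averaging over the signs and the
switches gives
\[
\E_\sigma e^{\mathrm{i}w\cdot(a-\bar a)}
=\E_\sigma\prod_Q\Bigl(\frac{1+c_Q}2-(1-2\eta)\frac{1-c_Q}2\,\mu_Q\Bigr).
\]
The numbers $(1\pm c_Q)/2$ are nonnegative and sum to one. So the product is a convex combination,
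with weights independent of $\sigma$ and of the scales, of the terms
\[
\pm(1-2\eta)^{|X|}\prod_{Q\in X}\mu_Q ,
\]
where $X$ ranges over sets of cells. Apply Lemma \ref{lem:see} to a set containing one site from each
cell of $X$. Given the scales, the $I$-th Walsh coefficient of the expectation of
$\prod_{Q\in X}\mu_Q$ vanishes unless this set sees every level in $I$. That event has probability at
most $(\rho|X|/J)^{k_*}$. Hence the $I$-th Walsh coefficient of
$\sigma\mapsto\E_\sigma e^{\mathrm{i}w\cdot a}$ has absolute value at most
\begin{equation}\label{eq:wave}
\sup_{q\ge0}\,(1-2\eta)^q(\rho q/J)^{k_*}\le CJ^{-k_*},
\end{equation}
uniformly in $w$.

Now take a node with $\|w\|_1+|b|=1$. Then $y=w\cdot a+b$ lies in $[-1,1]$, where
\[
y_+=\frac y2+\frac\pi4-\frac2\pi\sum_{r\ge1\text{ odd}}\frac{\cos ry}{r^2}.
\]
The mean of $y$ does not depend on $\sigma$, because $\E_\sigma a_i=\bar a$. By \eqref{eq:wave}, the
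$I$-th Walsh coefficient of $\E_\sigma y_+$ is therefore at most $CJ^{-k_*}$ in absolute value.
Rescaling and summing over the nodes gives $|\hat{\bar h}(I)|\le C\,\mc P(\theta)J^{-k_*}$. There are
at most $2^K$ sets $I$, so \eqref{eq:high} yields $\mc P(\theta)\ge c'(\log n)^{k_*}$. \qed

\subsection{Proof of part (b)}
Call a node \emph{exposed} if the set of sites it reads sees at least $k_*$ levels. By Lemma
\ref{lem:see}, this has probability at most $2^K(\rho q/J)^{k_*}$. Fix scales for which at most
$2^K(\rho q/J)^{k_*}M$ nodes are exposed. Let $Y$ be the set of sites read by the exposed nodes. It
does not depend on $\sigma$.

Suppose that $|Y|\le\eta N$. Let $a$ equal $\bar a$ on $Y$ and $a^0$ elsewhere, and let
$\bar h(\sigma)$ be the expectation of $h_\theta(a)$ given these scales. Lemma \ref{lem:value} gives
$|\bar h-F|\le2\epsilon$. Every exposed node is now constant. By Lemma \ref{lem:see}, the expectation
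of every other node depends on fewer than $k_*$ coordinates of $\sigma$. So $\bar h$ has degree less
than $k_*$, contradicting Lemma \ref{lem:degree}. Therefore
\[
\eta N<|Y|\le q\,2^K(\rho q/J)^{k_*}M,
\]
which gives $M\ge c'q^{-k_*-1}n^d(\log n)^{k_*}$. No property of the activation function or of the
weights was used. \qed

\end{document}
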